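# CONVERGENCE OF GENERALIZED PROJECTIONS AND RESOLVENTS IN ARBITRARY BANACH SPACES, AND A CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

We extend the convergence theory of generalized projections to every real Banach space. The duality mapping is replaced by a monotone approximation of it, and Mosco convergence by slice convergence. The resulting projections onto nonempty closed convex sets are single-valued, and they converge strongly at every point if and only if their ranges converge in the slice topology. We prove corresponding theorems for resolvents of maximal monotone operators of type (D). The approximate duality mapping can be chosen to be a homeomorphism precisely in Asplund spaces. In particular, a Banach space is Asplund if and only if it admits a monotone homeomorphism onto its dual.

## 1. Introduction

Suppose that a Banach space $E$ is reflexive, smooth, and strictly convex, and let $J$ be its normalized duality mapping. Alber's generalized projection [1] sends $x^*\in E^*$ to the point $x_0$ of a nonempty closed convex set $C$ determined by
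$$\langle x^*-Jx_0,\;x_0-y\rangle\ge 0\qquad\forall y\in C. \tag{1.1}$$
Ibaraki, Kimura, and Takahashi [11] proved that $x_0$ depends continuously on $C$ for the convergence of Mosco [17]. The continuity is weak in general, and strong when $E$ has the Kadec-Klee property. They obtained a converse for Fréchet differentiable norms. They also extended Reich's theorem [19] on $(J+\lambda A)^{-1}$, $\lambda\to\infty$, to sequences of maximal monotone operators. Earlier results of this kind are due to Tsukada [24] for metric projections, to Kimura and Takahashi [12] for sunny nonexpansive retractions, and to Attouch [2] for resolvents.

All these theorems assume reflexivity. By James's theorem, (1.1) is solvable for every $C$ only in reflexive spaces. Replacing $J$ by the subdifferential of another continuous convex function does not help, since such a subdifferential is surjective only if $E$ is reflexive [21]. Mosco convergence itself behaves badly without reflexivity [5].

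Parts of a nonreflexive theory are known. Beer [4] showed that slice convergence is a good substitute for Mosco convergence, and Attouch and Beer [3] related it to graph convergence of subdifferentials. Gossez [8] introduced operators of type (D) and an enlargement $J_\varepsilon$ of $J$, and Marques Alves and Svaiter [15] characterized type (D) by surjectivity properties involving $J_\varepsilon$. But $J_\varepsilon$ is not monotone and the associated inclusions have many solutions. It therefore yields no projection or resolvent whose convergence could be studied.

We show that the strong convergence theorems hold with no assumption on the space, provided that $J$ is replaced by a suitable monotone operator $T$. For any prescribed $\theta<1$, this operator can be chosen so that
$$\theta\|\mu\|\le\|x\|\le\|\mu\|,\qquad \langle\mu,x\rangle\ge\theta\|\mu\|^2\qquad\text{whenever }\mu\in Tx. \tag{1.2}$$
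It is constructed in Section 3. It is set-valued in general, and it is not canonical, because it depends on a well-ordering.

In Section 4 we prove that slice convergence of closed convex sets is equivalent to pointwise strong convergence of the projections defined by $T$. Section 5 treats resolvents of operators of type (D), and gives a necessary and sufficient condition for their convergence to a projection. The strong convergence theorems of [11] are the case $\theta=1$ of these results.

Section 6 concerns the norm continuity of $T$, which takes the place of Fréchet differentiability in the converse theorem of [11]. We prove that $T$ can be made a homeomorphism exactly when $E$ is an Asplund space. These are also exactly the spaces in which the corresponding projections of metric type can detect slice convergence. The result covers Haydon's Asplund space [10], which has no equivalent smooth or strictly convex norm. The closest earlier theorem is that of Borwein and Vanderwerff [6]: distance functions detect slice convergence precisely when the weak\* and norm topologies agree on the dual sphere.

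Our construction applies a running maximum to a well-ordered norming family. The inequality for running maxima is familiar from the Skorokhod reflection problem [23], and the triangular summation identity that we use also underlies Gossez's operator [9]. The transfinite slicing in Section 6 is the one used for dentability indices [13].

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space with closed unit ball $B_E$. Limits are in norm unless stated otherwise. The index $n$ runs through an arbitrary directed set unless we speak of a sequence, and the index $0$ is reserved for limits.

Let $C_n$ and $C_0$ be nonempty closed convex subsets of $E$, and put $D(B,C)=\inf\{\|b-y\|:b\in B,\ y\in C\}$. The net $\{C_n\}$ is *slice convergent* to $C_0$ if $D(B,C_n)\to D(B,C_0)$ for every nonempty bounded closed convex set $B$ [4]. We use the following standard reformulation, with $\sup\emptyset=-\infty$.

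**Lemma 2.1.** *The net $\{C_n\}$ is slice convergent to $C_0$ if and only if*
$$d(y,C_n)\to0\qquad\forall y\in C_0, \tag{2.1}$$
$$\limsup_n\ \sup_{C_n\cap rB_E}\phi\ \le\ \sup_{C_0}\phi\qquad\forall\phi\in E^*,\ r>0. \tag{2.2}$$

*Proof.* Assume slice convergence. Singletons $B$ give (2.1). Let $\phi\neq0$ be bounded above on $C_0$, and let $\eta>0$. The set $\{y\in rB_E:\langle\phi,y\rangle\ge\sup_{C_0}\phi+\eta\}$ is empty or at positive distance from $C_0$, so it eventually misses $C_n$. This gives (2.2).

Conversely, (2.1) implies $\limsup D(B,C_n)\le D(B,C_0)$. If $d=D(B,C_0)>0$, there is $\phi$ of norm one with $\inf_B\phi\ge\sup_{C_0}\phi+d$. Then (2.2), with $r=d+\sup_{b\in B}\|b\|$, gives $\liminf D(B,C_n)\ge d$. □

For sequences in a reflexive space, (2.1) and (2.2) together are Mosco convergence.

We identify an operator $A:E\rightrightarrows E^*$ with its graph. A maximal monotone operator $A$ is of *type (D)* if
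$$\inf_{(a,a^*)\in A}\langle\phi-a^*,\,\xi-a\rangle\le0\qquad\forall\phi\in E^*,\ \xi\in E^{**}. \tag{2.3}$$
This is Simons's condition (NI) [22], which is equivalent to the original definition of Gossez [14]. It is preserved by translations of the graph and by positive multiples. Every maximal monotone operator on a reflexive space satisfies it. In any Banach space, the subdifferential of a proper lower semicontinuous convex function is maximal monotone [20] and of type (D) [8]. In particular, this holds for the normal cone operator $N_C$ of a nonempty closed convex set $C$.

Maximal monotone operators $A_n$ are *graph convergent* to $A_0$ if every point of $A_0$ is the limit of a net of points $(a_n,a_n^*)\in A_n$.

The next lemma is the finite case of a theorem of Debrunner and Flor [7].

**Lemma 2.2.** *Let $\{(a_i,a_i^*)\}$ be a nonempty finite monotone set, let $K=\operatorname{co}\{a_i^*\}$, and let $g:K\to E$ be continuous. Then some $u^*\in K$ satisfies $\langle u^*-a_i^*,g(u^*)-a_i\rangle\ge0$ for all $i$.*

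*Proof.* Otherwise the negative parts of these expressions, divided by their sum, form a continuous partition of unity $\{\beta_i\}$ on $K$. Brouwer's theorem gives $u^*=\sum_i\beta_i(u^*)a_i^*$. At this point,
$$0>\sum_i\beta_i\langle u^*-a_i^*,g(u^*)-a_i\rangle=\frac12\sum_{i,l}\beta_i\beta_l\langle a_i^*-a_l^*,a_i-a_l\rangle\ge0,$$
which is impossible. □

The space $E$ is *Asplund* if every continuous convex function on $E$ is Fréchet differentiable on a dense set. Equivalently, every separable closed subspace of $E$ has a separable dual [18].

## 3. Monotone approximations of the duality mapping

It is convenient to begin with the inverse of $T$. For a mapping $S:E^*\to E$, write
$$\Delta_S(\nu,\mu)=\langle\nu-\mu,\,S\nu-S\mu\rangle .$$

**Definition 3.1.** Let $0<\theta\le1$. We call $S:E^*\to E$ a *$\theta$-duality mapping* if the following conditions hold.

* **(D1)** $S(t\mu)=tS\mu$, $\|S\mu\|\le\|\mu\|$, and $\langle\mu,S\mu\rangle\ge\theta\|\mu\|^2$ for all $\mu\in E^*$ and $t\in\mathbb R$.
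* **(D2)** $\Delta_S\ge0$.
* **(D3)** If $\Delta_S(\mu_k,\mu)\to0$ for a sequence $\{\mu_k\}$, then $S\mu_k\to S\mu$.

We put $T=S^{-1}:E\rightrightarrows E^*$.

Condition (D1) gives (1.2). Condition (D3) is equivalent to its $\varepsilon$-$\delta$ form, so it holds for nets as well. Together, (D1) and (D3) imply that $S$ is norm continuous.

For $\theta=1$, the mapping $S$ is a continuous selection of the duality mapping of $E^*$. Thus $E^*$ has a Fréchet differentiable norm, $E$ is reflexive, and $T=J$. Conversely, if $E^*$ has a Fréchet differentiable norm, then $J^{-1}$ is a $1$-duality mapping, with (D3) following from Šmulyan's lemma. So the strong convergence theorems of [11] concern the case $\theta=1$. We now show that every $\theta<1$ is available in every space.

Fix $0<\theta<1$. Let $\{e_i\}_{i\in I}\subset B_E$ be a family, indexed by a well-ordered set, such that
$$\sup_i\langle\mu,e_i\rangle=\|\mu\|\qquad\forall\mu\in E^*. \tag{3.1}$$
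Define
$$p_i(\mu)=\max\Big\{\theta\|\mu\|,\ \sup_{l<i}\langle\mu,e_l\rangle\Big\},\qquad q_i(\mu)=\max\{p_i(\mu),\langle\mu,e_i\rangle\}, \tag{3.2}$$
and put $w_i=q_i-p_i\ge0$. Since $p_i(\mu)=\max\{\theta\|\mu\|,\sup_{l<i}q_l(\mu)\}$, transfinite induction and (3.1) give
$$q_i(\mu)=\theta\|\mu\|+\sum_{l\le i}w_l(\mu),\qquad\sum_{i\in I}w_i(\mu)=(1-\theta)\|\mu\|. \tag{3.3}$$
Hence we may define $G:E^*\to E$ by the absolutely convergent series
$$G\mu=\frac1{1-\theta}\sum_{i\in I}w_i(\mu)\,e_i. \tag{3.4}$$

**Lemma 3.2.** *The mapping $G$ is positively homogeneous and monotone, and it satisfies the two inequalities in (D1). If $\Delta_G(\mu_k,\mu)\to0$, then $\|\mu_k\|\to\|\mu\|$, $G\mu_k\to G\mu$, and*
$$p_i(\mu_k)\to p_i(\mu),\qquad q_i(\mu_k)\to q_i(\mu)\qquad\forall i\in I. \tag{3.5}$$

*Proof.* Positive homogeneity is clear, and (3.3) gives $\|G\mu\|\le\|\mu\|$. If $w_i(\mu)>0$, then $\langle\mu,e_i\rangle=q_i(\mu)\ge\theta\|\mu\|$. Therefore $\langle\mu,G\mu\rangle\ge\theta\|\mu\|^2$.

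We also have $\langle\nu,e_i\rangle\le q_i(\nu)$ for every $\nu$. Consequently,
$$w_i(\mu)\langle\mu-\nu,e_i\rangle\ge w_i(\mu)\big(q_i(\mu)-q_i(\nu)\big).$$
Add this to the same inequality with $\mu$ and $\nu$ exchanged, and sum over $i$. With $d_i=w_i(\mu)-w_i(\nu)$ and $\rho=\|\mu\|-\|\nu\|$, we obtain from (3.3)
$$(1-\theta)\Delta_G(\nu,\mu)\ge\sum_id_i\Big(\theta\rho+\sum_{l\le i}d_l\Big).$$
The family $\{d_i\}$ is absolutely summable with sum $(1-\theta)\rho$, and
$$\sum_i\sum_{l\le i}d_id_l=\frac12\Big(\sum_i d_i\Big)^2+\frac12\sum_i d_i^2 .$$
It follows that
$$2(1-\theta)\Delta_G(\nu,\mu)\ge(1-\theta^2)\big(\|\mu\|-\|\nu\|\big)^2+\sum_i\big(w_i(\mu)-w_i(\nu)\big)^2. \tag{3.6}$$
In particular, $G$ is monotone.

Suppose that $\Delta_G(\mu_k,\mu)\to0$. By (3.6), $\|\mu_k\|\to\|\mu\|$ and $w_i(\mu_k)\to w_i(\mu)$ for each $i$. Since the weights are nonnegative,
$$\sum_i|w_i(\mu_k)-w_i(\mu)|=2\sum_i\big(w_i(\mu)-w_i(\mu_k)\big)_++(1-\theta)\big(\|\mu_k\|-\|\mu\|\big).$$
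The right side tends to $0$ by dominated convergence. Now (3.4) gives $G\mu_k\to G\mu$, and (3.3) gives (3.5). □

**Theorem 3.3.** *Every Banach space has a $\theta$-duality mapping for every $\theta\in\,]0,1[$.*

*Proof.* A well-ordering of $B_E$ provides a family satisfying (3.1). Let $G_1,G_2,\dots$ be mappings of the form (3.4). They may be taken equal here; different families will be used in Section 6. Put
$$S\mu=\sum_{m\ge1}2^{-m-1}\big(G_m\mu-G_m(-\mu)\big). \tag{3.7}$$
Then (D1) holds, and
$$\Delta_S(\nu,\mu)=\sum_{m\ge1}2^{-m-1}\big(\Delta_{G_m}(\nu,\mu)+\Delta_{G_m}(-\nu,-\mu)\big). \tag{3.8}$$
All terms are nonnegative, which proves (D2). If $\Delta_S(\mu_k,\mu)\to0$, then each term tends to $0$. By Lemma 3.2, $\{\mu_k\}$ is bounded and $G_m(\pm\mu_k)\to G_m(\pm\mu)$ for each $m$. Dominated convergence gives (D3). □

From here to the end of Section 5, $S$ is any $\theta$-duality mapping, with $0<\theta\le1$. Expanding the pairing and using (D1), we see that
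$$\langle\mu-u^*,S\mu-y\rangle\le0\quad\Longrightarrow\quad\|\mu\|\le\frac2\theta\big(\|u^*\|+\|y\|\big). \tag{3.9}$$

**Lemma 3.4.** *Suppose that $u_n^*\to u^*$, $y_n\to S\mu$, and $\langle\mu_n-u_n^*,S\mu_n-y_n\rangle\le0$ for all $n$. Then $\{\mu_n\}$ is eventually bounded. If, in addition,*
$$\limsup_n\langle u^*-\mu,\,S\mu_n-S\mu\rangle\le0, \tag{3.10}$$
*then $S\mu_n\to S\mu$.*

*Proof.* Eventual boundedness follows from (3.9). It implies that $\limsup\langle\mu_n-u^*,S\mu_n-S\mu\rangle\le0$. Adding (3.10), we get $\limsup\Delta_S(\mu_n,\mu)\le0$, and (D2) and (D3) apply. □

**Proposition 3.5.** *Let $A$ be maximal monotone of type (D), let $z\in E$, and let $x^*\in E^*$. There is exactly one $x\in E$ such that*
$$x^*\in T(x-z)+Ax. \tag{3.11}$$

*Proof.* After translating the graph of $A$, we may assume that $z=0$ and $x^*=0$. We look for $\mu$ with $(S\mu,-\mu)\in A$. If $\mu$ and $\nu$ both have this property, then $\Delta_S(\nu,\mu)\le0$, so $S\nu=S\mu$. This proves uniqueness.

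Consider the finite sets $M\subset A$ that contain a fixed point of $A$, directed by inclusion. Lemma 2.2, with $g(u^*)=S(-u^*)$, gives $\mu_M\in E^*$ such that
$$\langle\mu_M+a^*,S\mu_M-a\rangle\le0\qquad\forall(a,a^*)\in M. \tag{3.12}$$
The net $\{\mu_M\}$ is bounded by (3.9). Pass to a subnet along which $\mu_M\to\mu$ weak\* in $E^*$, $S\mu_M\to\xi$ weak\* in $E^{**}$, and $\langle\mu_M,S\mu_M\rangle\to c$. Taking limits in (3.12), we obtain
$$c-\langle\mu,\xi\rangle\le\langle-\mu-a^*,\,\xi-a\rangle\qquad\forall(a,a^*)\in A. \tag{3.13}$$
Thus $c\le\langle\mu,\xi\rangle$ by (2.3). On the other hand, because $S\mu$ belongs to $E$,
$$0\le\Delta_S(\mu_M,\mu)\longrightarrow c-\langle\mu,\xi\rangle .$$
Hence $c=\langle\mu,\xi\rangle$, and (D3) shows that $\xi=S\mu$. Now (3.13) and maximality give $(S\mu,-\mu)\in A$. □

We denote the solution of (3.11) by $R_A(z,x^*)$. The case $A=N_{\{y\}}$ shows that $Ty\ne\emptyset$ for every $y\in E$; that is, $S$ is surjective.

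**Remark 3.6.** Type (D) cannot be omitted. Suppose that $A$ is maximal monotone and $T+\lambda A$ is surjective for all $\lambda>0$. Given $\phi$ and $\xi$, write $\lambda\phi=\mu+\lambda a^*$ with $a=S\mu$ and $(a,a^*)\in A$. Then
$$\langle\phi-a^*,\xi-a\rangle=\lambda^{-1}\langle\mu,\xi-S\mu\rangle\le\frac{\|\xi\|^2}{4\theta\lambda}.$$
Letting $\lambda\to\infty$, we get (2.3).

## 4. Strong convergence of generalized projections

For a nonempty closed convex set $C$, define
$$\pi_C^*x^*=R_{N_C}(0,x^*),\qquad P_Cz=R_{N_C}(z,0).$$
Thus $x_0=\pi_C^*x^*$ is the unique point of $C$ for which some $\mu\in Tx_0$ satisfies
$$\langle x^*-\mu,\;x_0-y\rangle\ge0\qquad\forall y\in C. \tag{4.1}$$
This is (1.1) with $T$ in place of $J$. If $j$ is any selection of $T$, then $\Pi_C=\pi_C^*\circ j$ is a retraction of $E$ onto $C$.

The point $x_0$ almost minimizes Alber's functional. Indeed, (4.1) and (D1) give, for all $y\in C$,
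$$\|x_0\|^2-2\langle x^*,x_0\rangle\le\|y\|^2-2\langle x^*,y\rangle+2(1-\theta)\theta^{-2}\|x_0\|^2 .$$

**Theorem 4.1.** *Let $E$ be a Banach space with a $\theta$-duality mapping $S$, and let $C_n$ and $C_0$ be nonempty closed convex subsets of $E$. The following are equivalent.*

1. *$\{C_n\}$ is slice convergent to $C_0$.*
2. *$R_{N_{C_n}}(z_n,x_n^*)\to R_{N_{C_0}}(z,x^*)$ whenever $z_n\to z$ and $x_n^*\to x^*$.*
3. *$\pi_{C_n}^*x^*\to\pi_{C_0}^*x^*$ for every $x^*\in E^*$.*

*Proof.* (1)⇒(2). The sets $C_n-z_n$ satisfy (2.1) and (2.2) with limit $C_0-z$, so we may assume that $z_n=z=0$. Write
$$x_n=\pi_{C_n}^*x_n^*=S\mu_n,\qquad x_0=\pi_{C_0}^*x^*=S\mu,$$
with $\mu_n$ and $\mu$ as in (4.1). By (2.1), there are $y_n\in C_n$ with $y_n\to x_0$, and (4.1) gives
$$\langle\mu_n-x_n^*,S\mu_n-y_n\rangle\le0 .$$
By Lemma 3.4, $\{x_n\}$ is eventually bounded. The functional $\phi=x^*-\mu$ attains its supremum over $C_0$ at $x_0$. Hence (2.2) gives $\limsup\langle\phi,x_n-x_0\rangle\le0$. This is (3.10), so $x_n\to x_0$.

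(2)⇒(3) is immediate.

(3)⇒(1). For $y\in C_0$, choose $x^*\in Ty$. Then $\pi_{C_0}^*x^*=y$, and the points $\pi_{C_n}^*x^*\in C_n$ converge to $y$. This proves (2.1).

Next fix $\phi\in E^*$ and $r,t>0$, and write $x_n=\pi_{C_n}^*(t\phi)=S\mu_n$ as in (4.1). For $y\in C_n\cap rB_E$,
$$t\langle\phi,y-x_n\rangle\le\langle\mu_n,y-S\mu_n\rangle\le r\|\mu_n\|-\theta\|\mu_n\|^2\le\frac{r^2}{4\theta}.$$
Since $\{x_n\}$ converges to a point of $C_0$, we obtain
$$\limsup_n\sup_{C_n\cap rB_E}\phi\le\sup_{C_0}\phi+\frac{r^2}{4\theta t}.$$
Letting $t\to\infty$ proves (2.2). □

Since nets are allowed, the slice topology is exactly the topology of pointwise strong convergence of generalized projections. The projections $P_C$ give a version of Tsukada's theorem whose statement does not involve $S$.

**Corollary 4.2.** *Let $E$ be a Banach space and let $\varepsilon>0$. To every nonempty closed convex set $C$ one can assign a retraction $P_C$ of $E$ onto $C$ with the following properties.*

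1. *The mapping $(z,C)\mapsto P_Cz$ is norm continuous for the product of the norm and slice topologies.*
2. *$\|z-P_Cz\|\le(1+\varepsilon)\,d(z,C)$.*
3. *$P_C$ is sunny, that is, $P_C\big(P_Cz+t(z-P_Cz)\big)=P_Cz$ for $t\ge0$.*
4. *$P_{tC+a}(tz+a)=tP_Cz+a$ for $t\ne0$ and $a\in E$.*
5. *If $C'$ is closed and convex and $P_Cz\in C'\subset C$, then $P_{C'}z=P_Cz$.*

*Proof.* Take $\theta=(1+\varepsilon)^{-1}$ in Theorem 3.3. Property (1) is contained in Theorem 4.1. Since $S$ is odd,
$$x_0=P_Cz\iff x_0\in C\ \text{ and }\ z-x_0=S\mu\ \text{ for some }\mu\in N_C(x_0). \tag{4.2}$$
Properties (3), (4), and (5) follow from (4.2) and homogeneity. For $y\in C$, we have
$$\|\mu\|\,\|z-y\|\ge\langle\mu,z-y\rangle\ge\langle\mu,S\mu\rangle\ge\theta\|\mu\|\,\|z-x_0\| .$$
This proves (2), the case $\mu=0$ being trivial. □

When the slice topology is metrizable, a mapping with properties (1) and (2) can also be sought through Michael's selection theorem [16]. Corollary 4.2 requires no such assumption.

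**Remark 4.3.** Mosco convergence cannot replace slice convergence in any nonreflexive space; compare [5]. Such a space contains a decreasing sequence of nonempty bounded closed convex sets $D_n$ with empty intersection, and we may assume that $0\notin D_1$. The closed convex sets $C_n=\operatorname{co}(\{0\}\cup D_n)$ decrease to $\{0\}$, so they converge to $\{0\}$ in the sense of Mosco. A functional with $\phi\ge1$ on $D_1$ violates (2.2). By Theorem 4.1, $\pi_{C_n}^*x^*$ fails to converge strongly to $0$ for some $x^*$.

## 5. Convergence of resolvents of maximal monotone operators

The mapping $R_A$ contains both usual kinds of resolvent. We have $R_{\lambda A}(0,x^*)=(T+\lambda A)^{-1}x^*$, while $R_{\lambda A}(\cdot,0)$ is the resolvent of metric type. We first extend Attouch's criterion [2].

**Theorem 5.1.** *Let $E$ be a Banach space with a $\theta$-duality mapping $S$, and let $A_n$ and $A_0$ be maximal monotone operators of type (D). The following are equivalent.*

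1. *$\{A_n\}$ is graph convergent to $A_0$.*
2. *$R_{A_n}(z_n,x_n^*)\to R_{A_0}(z,x^*)$ whenever $z_n\to z$ and $x_n^*\to x^*$.*
3. *$R_{A_n}(z,x^*)\to R_{A_0}(z,x^*)$ for all $z\in E$ and $x^*\in E^*$.*

*If $S$ is a homeomorphism, it suffices to assume (3) only for $z=0$, or only for $x^*=0$.*

*Proof.* (1)⇒(2). The translated operators $A_n(\cdot+z_n)-x_n^*$ are graph convergent to $A_0(\cdot+z)-x^*$. We may therefore assume that $z_n=z=0$ and $x_n^*=x^*=0$. Let $(S\mu_n,-\mu_n)\in A_n$ and $(S\mu,-\mu)\in A_0$. Choose $(y_n,-u_n^*)\in A_n$ converging to $(S\mu,-\mu)$. Monotonicity gives $\langle\mu_n-u_n^*,S\mu_n-y_n\rangle\le0$. Lemma 3.4, with $u^*=\mu$, shows that $S\mu_n\to S\mu$.

(2)⇒(3) is immediate.

(3)⇒(1). Let $(a,a^*)\in A_0$. Then $R_{A_0}(a,a^*)=a$, so $x_n=R_{A_n}(a,a^*)\to a$. There are $\mu_n$ with $x_n-a=S\mu_n$ and $a^*-\mu_n\in A_nx_n$. By (1.2), $\|\mu_n\|\le\|x_n-a\|/\theta\to0$. Thus $(x_n,a^*-\mu_n)\to(a,a^*)$.

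Finally, let $S$ be a homeomorphism and let $(a,a^*)\in A_0$. If (3) holds for $z=0$, put $x^*=Ta+a^*$ and $x_n=R_{A_n}(0,x^*)$. Then the points $(x_n,x^*-Tx_n)\in A_n$ converge to $(a,a^*)$. If (3) holds for $x^*=0$, put $z=a+Sa^*$ and $x_n=R_{A_n}(z,0)$. Then the points $(x_n,T(z-x_n))\in A_n$ converge to $(a,a^*)$. □

Next we determine when resolvents converge to a projection.

**Theorem 5.2.** *Let $E$ be a Banach space with a $\theta$-duality mapping $S$. Let $A_n$ be maximal monotone of type (D), let $\lambda_n>0$, and let $C_0$ be nonempty, closed, and convex. Then*
$$R_{\lambda_nA_n}(z,x^*)\to R_{N_{C_0}}(z,x^*)\qquad\forall z\in E,\ x^*\in E^* \tag{5.1}$$
*if and only if both of the following conditions hold.*

* **(a)** *For each $y\in C_0$, there are $(y_n,y_n^*)\in\lambda_nA_n$ converging to $(y,0)$.*
* **(b)** *For all $\phi\in E^*$ and $r>0$,*
$$\limsup_n\ \sup\big\{\langle\phi,y\rangle:(y,y^*)\in\lambda_nA_n,\ \|y\|\le r,\ \|y^*\|\le r\big\}\le\sup_{C_0}\phi .$$

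*Proof.* Assume (a) and (b). These conditions are invariant under translations of $E$, so we may take $z=0$. Write $x_0=\pi_{C_0}^*x^*=S\mu$ as in (4.1). Let $x_n=S\mu_n$ satisfy $x^*-\mu_n\in\lambda_nA_nx_n$, and apply (a) with $y=x_0$. By monotonicity,
$$\langle\mu_n-(x^*-y_n^*),\,S\mu_n-y_n\rangle\le0 .$$
Lemma 3.4 shows that the points $(x_n,x^*-\mu_n)\in\lambda_nA_n$ are eventually bounded. Condition (b), with $\phi=x^*-\mu$, now gives (3.10). Hence $x_n\to x_0$.

Conversely, assume (5.1). By Theorem 5.1, $\{\lambda_nA_n\}$ is graph convergent to $N_{C_0}$, which gives (a). For $t>0$, let $x_n=S\mu_n$ satisfy $t\phi-\mu_n\in\lambda_nA_nx_n$. If $(y,y^*)$ is as in (b), then
$$t\langle\phi,y-x_n\rangle\le\langle\mu_n+y^*,y-S\mu_n\rangle\le2r\|\mu_n\|-\theta\|\mu_n\|^2+r^2\le r^2(1+\theta^{-1}).$$
The net $\{x_n\}$ converges to a point of $C_0$. Taking the upper limit in $n$ and then letting $t\to\infty$, we obtain (b). □

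**Corollary 5.3.** *Let $E$ be a Banach space with a $\theta$-duality mapping $S$. Let $\{A_n\}$ be a sequence of maximal monotone operators of type (D), and let $C_0$ be a nonempty closed convex set with $d(y,A_n^{-1}0)\to0$ for every $y\in C_0$. Assume that, whenever $n_k\to\infty$, $y_k^*\to0$, and $y_k\in A_{n_k}^{-1}y_k^*$ is bounded, all weak\* cluster points of $\{y_k\}$ in $E^{**}$ belong to the weak\* closure of $C_0$. Then, for every sequence $\lambda_n\to\infty$,*
$$(T+\lambda_nA_n)^{-1}x^*\to\pi_{C_0}^*x^*\qquad\forall x^*\in E^*.$$

*Proof.* Condition (a) holds with $y_n^*=0$, after discarding finitely many terms. If (b) failed, there would be $\phi\in E^*$, $\eta>0$, $n_k\to\infty$, and bounded $y_k\in A_{n_k}^{-1}y_k^*$ with $\|y_k^*\|\le r/\lambda_{n_k}$ and $\langle\phi,y_k\rangle\ge\sup_{C_0}\phi+\eta$. A weak\* cluster point of $\{y_k\}$ would contradict the assumption. □

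In a reflexive space, with $C_0=A_0^{-1}0$, the last assumption is condition (5.6) of [11].

## 6. Monotone homeomorphisms and Asplund spaces

The mapping $S$ is always continuous and surjective. In this section we decide when its inverse can be made single-valued and continuous. We begin with a criterion for the Asplund property.

**Lemma 6.1.** *Let $F:E^*\to E$ be continuous and monotone. Suppose that the following conditions hold.*

* **(a)** *For each $\phi\in E^*$, the set $\{\mu:\langle\mu-\phi,F\mu\rangle\le0\}$ is bounded.*
* **(b)** *Every sequence $\{\mu_k\}$ with $F\mu_k\to F\mu$ for some $\mu$ has a norm cluster point.*

*Then $E$ is an Asplund space.*

*Proof.* Let $Y$ be a separable closed subspace of $E$, and put $Z=F^{-1}(Y)$.

We first show that restriction to $Y$ maps $Z$ onto $Y^*$. Fix $\phi\in E^*$. For each finite-dimensional subspace $L\subset Y^\perp$, condition (a) and Brouwer's theorem give $\mu_L\in\phi+L$ such that $F\mu_L$ annihilates $L$. By (a), the net $\{\mu_L\}$ is bounded. Let $\mu\in\phi+Y^\perp$ be a weak\* cluster point.

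If $\nu\in\phi+Y^\perp$ and $L$ contains $\nu-\phi$, then
$$\langle\nu-\mu_L,F\nu\rangle\ge\langle\nu-\mu_L,F\mu_L\rangle=0 .$$
Since $F\nu\in E$, it follows that $\langle\nu-\mu,F\nu\rangle\ge0$. Take $\nu=\mu+t\psi$ with $\psi\in Y^\perp$, and let $t\downarrow0$. We find that $F\mu$ annihilates $Y^\perp$. Thus $\mu\in Z$ and $\mu|_Y=\phi|_Y$.

It remains to show that $Z$ is separable. Otherwise $Z$ contains an uncountable $\delta$-separated set $Z_0$ for some $\delta>0$. By (b), each point $F\mu$ with $\mu\in Z_0$ has a neighborhood whose preimage contains only finitely many points of $Z_0$. Countably many of these neighborhoods cover $F(Z_0)$, because $Y$ is separable. Then $Z_0$ is countable, a contradiction. □

**Theorem 6.2.** *For a Banach space $E$, the following are equivalent.*

1. *$E$ is an Asplund space.*
2. *For every $\theta\in\,]0,1[$, there is a $\theta$-duality mapping that is a homeomorphism of $E^*$ onto $E$.*
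3. *There is a monotone homeomorphism of $E$ onto $E^*$.*
4. *For some $\theta$, there is a $\theta$-duality mapping with the following property: a net $\{C_n\}$ of nonempty closed convex sets is slice convergent to a nonempty closed convex set $C_0$ if and only if $P_{C_n}z\to P_{C_0}z$ for all $z\in E$.*

*Proof.* (1)⇒(2). Fix $\theta$ and a positive integer $m$. We choose vectors $e_i\in B_E$ by transfinite recursion. Suppose that $e_l$ has been chosen for all $l<i$. Define $p_i$ by (3.2), and put
$$K_i=\{\mu\in E^*:p_i(\mu)\le1\}.$$
This is a weak\* compact convex set containing $B_{E^*}$. If $K_i=B_{E^*}$, we stop.

Otherwise, let $\sigma$ be the support function of $K_i$ on $E$. The open set $\{x:\sigma(x)>\|x\|\}$ is nonempty, so it contains a point $x$ at which $\sigma$ is Fréchet differentiable. If $\mu\in K_i$ and $\langle\mu,x\rangle>t$, then for every $h\in E$,
$$\langle\mu,h\rangle\le\sigma(x+h)-t=\langle\sigma'(x),h\rangle+o(\|h\|)+\sigma(x)-t .$$
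Hence the diameter of the set of these $\mu$ tends to $0$ as $t\uparrow\sigma(x)$. Choose $t\in\,]\|x\|,\sigma(x)[$ so that this diameter is at most $1/m$, and put $e_i=x/t$. Then $e_i\in B_E$, and the set
$$\Sigma_i=\{\mu:p_i(\mu)\le1<\langle\mu,e_i\rangle\} \tag{6.1}$$
is nonempty and has diameter at most $1/m$.

The sets $K_i$ decrease strictly, so the recursion stops. At that stage, homogeneity gives $\max\{\theta\|\mu\|,\sup_i\langle\mu,e_i\rangle\}=\|\mu\|$ for all $\mu$. This implies (3.1). Let $G_m$ be the corresponding mapping (3.4), and define $S$ by (3.7). We claim that
$$\Delta_S(\mu_k,\mu)\to0\quad\Longrightarrow\quad\mu_k\to\mu. \tag{6.2}$$

By (3.8), $\Delta_{G_m}(\mu_k,\mu)\to0$ for every $m$. If $\mu=0$, the claim follows from $\|\mu_k\|\to\|\mu\|$. Suppose that $\mu\ne0$, and consider the family defining $G_m$. By (3.3), some index $i$ has $w_i(\mu)>0$. Choose $s$ with
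$$0<p_i(\mu)<s<q_i(\mu)\le\|\mu\| .$$
By (3.5), $p_i(\mu_k)<s<q_i(\mu_k)$ for all large $k$. For these $k$, both $\mu_k/s$ and $\mu/s$ belong to $\Sigma_i$, so $\|\mu_k-\mu\|\le\|\mu\|/m$. Since $m$ is arbitrary, (6.2) follows.

If $S\mu_k\to S\mu$, then $\{\mu_k\}$ is bounded by (1.2). Therefore $\Delta_S(\mu_k,\mu)\to0$, and $\mu_k\to\mu$. Thus the continuous surjection $S$ is injective and has a continuous inverse.

(2)⇒(3). Take $T=S^{-1}$.

(3)⇒(1). Let $H:E^*\to E$ be the inverse of a monotone homeomorphism, and let $S$ be given by Theorem 3.3. We apply Lemma 6.1 to $F=H+S$. Condition (a) follows from
$$\langle\mu-\phi,F\mu\rangle\ge\langle\mu-\phi,H\phi\rangle+\theta\|\mu\|^2-\|\phi\|\|\mu\| .$$
Suppose that $F\mu_k\to F\mu$. Since $\theta\|\mu_k\|^2\le\langle\mu_k,F\mu_k-H0\rangle$, the sequence $\{\mu_k\}$ is bounded. Consequently,
$$0\le\Delta_S(\mu_k,\mu)\le\Delta_F(\mu_k,\mu)\to0 .$$
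By (D3), $S\mu_k\to S\mu$. Hence $H\mu_k\to H\mu$, and $\mu_k\to\mu$. This verifies (b).

(2)⇒(4). Slice convergence implies pointwise convergence of $\{P_{C_n}\}$ by Theorem 4.1. Conversely, if $P_{C_n}\to P_{C_0}$ pointwise, the last assertion of Theorem 5.1 shows that $\pi_{C_n}^*\to\pi_{C_0}^*$ pointwise. Theorem 4.1 then gives slice convergence.

(4)⇒(1). We apply Lemma 6.1 to $F=S$, testing with hyperplanes as in [6]. Condition (a) follows from (D1). Let $S\mu_k\to S\mu$. The sequence $\{\mu_k\}$ is bounded, so it has a subnet $\{\nu_n\}$ converging weak\* to some $\nu$. Since $\{S\nu_n\}$ converges in norm, $\Delta_S(\nu_n,\nu)\to0$. Thus $S\nu_n\to S\nu$. It suffices to prove that $\nu_n\to\nu$ in norm.

For $\nu=0$, this follows from (1.2). Otherwise we may assume that all $\nu_n$ are nonzero. By (4.2), for every $z\in E$,
$$P_{\ker\nu_n}z=z-\frac{\langle\nu_n,z\rangle}{\langle\nu_n,S\nu_n\rangle}\,S\nu_n\longrightarrow z-\frac{\langle\nu,z\rangle}{\langle\nu,S\nu\rangle}\,S\nu=P_{\ker\nu}z .$$
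Hence $\{\ker\nu_n\}$ is slice convergent to $\ker\nu$. Condition (2.2), with $\phi=\nu$ and $r=1$, gives
$$d(\nu,\mathbb R\nu_n)=\big\|\nu|_{\ker\nu_n}\big\|\to0 .$$
So $t_n\nu_n\to\nu$ for some real numbers $t_n$. Evaluating at $S\nu$ shows that $t_n\to1$, and therefore $\nu_n\to\nu$. □

We conclude by extending Minty's parametrization and the Yosida approximation to Asplund spaces. No smooth renorming is needed.

**Corollary 6.3.** *Let $E$ be an Asplund space, and let $A$ be maximal monotone of type (D), for example the subdifferential of a proper lower semicontinuous convex function.*

1. *The graph of $A$, with the norm topology, is homeomorphic to $E$.*
2. *There are everywhere defined, single-valued, norm continuous monotone operators $A_\lambda:E\to E^*$ that are graph convergent to $A$ as $\lambda\downarrow0$.*

*Proof.* Choose $S$ as in Theorem 6.2(2). The mapping $(x,x^*)\mapsto Tx+x^*$ is a continuous bijection from the graph of $A$ onto $E^*$. Its inverse is $u^*\mapsto(x,u^*-Tx)$ with $x=R_A(0,u^*)$, and this is continuous by Theorem 5.1. Composing with $S$ proves (1).

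For (2), put
$$A_\lambda z=\lambda^{-1}T\big(z-R_{\lambda A}(z,0)\big).$$
This mapping is continuous by Theorem 5.1, and its graph is
$$\{(a+\lambda Sa^*,\,a^*):(a,a^*)\in A\}.$$
The graph is monotone because $A$ and $S$ are monotone. It contains a point within distance $\lambda\|a^*\|$ of each $(a,a^*)\in A$, which gives graph convergence. □

For separable $E$, each conclusion of Corollary 6.3, applied to $A=N_{\{0\}}$, forces $E^*$ to be separable. The Asplund hypothesis is therefore necessary in that case.
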